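# Tight Lower Bounds for Tensor Powers of Higher-Dimensional Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible sets of $n$ for which the $n$-th tensor power of a higher-dimensional timed automaton can reach an accepting state. We use the semantics and tensor product of Fahrenberg (2018), with disjoint clocks in the factors. With one clock per factor, only three sets occur. With $k\ge2$ clocks, the sets are exactly those accepted, in unary, by nondeterministic Turing machines with $(k-1)\,n\log_2 n+O(n)$ bits of memory. This yields an unconditional space lower bound with the optimal leading constant, and shows that for two clocks it is undecidable whether some power is reachable. For each $k\ge 2$ we also give a fixed automaton for which every proof of unreachability by a cover with convex sets needs $(k(n-1))!$ sets. The space characterization extends to ordinary timed automata which handshake with a controller, when all components must accept.

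## 1. Introduction

Higher-dimensional timed automata (HDTA) were introduced by Fahrenberg (2018, 2022) as a model in which actions take time and may overlap. Their reachability problem is PSPACE-complete, and both regions and zones carry over from the timed automata of Alur and Dill (1994). Amrane et al. (2024) have since shown that language inclusion is undecidable for HDTA, while its untimed version is decidable.

Large HDTA are built from small ones by the tensor product. Fahrenberg (2018) describes it as an independent product and proposes it as a remedy for state-space explosion. One may therefore hope that the general algorithms can be improved on tensor products. The most favorable case should be a power $A^{\otimes n}$ of one fixed automaton, with no shared clocks and no synchronization. If the factors were independent, then $A^{\otimes n}$ would be reachable precisely when $A$ is.

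We show that already in this case there is almost nothing to gain. The exit condition of a product cube is the union of those of its components, so a move of one factor resets clocks of the others. This lets a factor forbid, or detect, moves of the others. We determine exactly how much can be computed in this way: $n$ factors with $k\ge2$ clocks each amount to $(k-1)\,n\log_2 n+O(n)$ bits of nondeterministic memory. This is also the space needed to store one region up to a permutation of the factors.

The closest earlier work concerns networks with explicit communication. For timed networks with a controller, parameterized safety is decidable with one clock per process (Abdulla and Jonsson, 2003) and undecidable with two (Abdulla et al., 2004). We borrow from the latter paper the idea of using equal clock values as links between processes. For communication by location guards, André et al. (2025) obtain decidability with any number of clocks. In the untimed setting, Guerraoui and Ruppert (2007) show that $n$ agents which have unique identifiers, and store a constant number of others, compute the symmetric predicates in $\mathrm{NSPACE}(n\log n)$. Our use of identifiers as pointers follows theirs.

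In our setting, communication, a controller and identifiers all have to be constructed from exit conditions. Moreover, the earlier results do not measure what each clock contributes. To find the leading constant we need a simulation in which all factors but one use *all* their clocks for data. To our knowledge, the resulting bound is new for ordinary networks of timed automata as well.

Our results on tensor powers are for the semantics of Fahrenberg (2018), where a move starts or terminates one event. We make no claim about the variant of Amrane et al. (2024), where a move concerns a set of events.

We contribute (1) a classification of the sets of reachable powers, for one clock in Sect. 4 and for $k\ge2$ clocks in Sects. 5 to 7; (2) a tight space lower bound, a strict clock hierarchy and an undecidability result, in Sect. 8; (3) a factorial lower bound on the number of zones, in Sect. 9; and (4) the corresponding classification for handshake networks, in Sect. 10.

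## 2. Preliminaries

We write $\mathbb N_+=\{1,2,\dots\}$ and take logarithms to base $2$.

### 2.1 Higher-Dimensional Timed Automata

A *clock constraint* over a finite set $C$ of clocks is a conjunction of comparisons ($<,\le,\ge,>$) of clocks with integers. An *HDTA* $A$ consists of a finite labeled precubical set $L$, an initial $0$-cube $l^0$, a set $L^f$ of accepting $0$-cubes, and, for every cube $l$, a constraint $\mathrm{inv}(l)$ and a set $\mathrm{exit}(l)\subseteq C$. Labels play no role here. A *1DTA* is a one-dimensional HDTA, that is, a directed graph whose vertices and edges both carry invariants and exit sets.

A *state* is a pair $(l,v)$, where $v:C\to\mathbb R_{\ge0}$ satisfies $\mathrm{inv}(l)$. There are two kinds of transitions.

- A *delay* advances all clocks by the same amount, with $\mathrm{inv}(l)$ holding throughout. Delays are possible in cubes of every dimension.
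- A *move* leads from $(l,v)$ to $(l',v')$, where $l$ is a lower face of $l'$ or $l'$ is an upper face of $l$, the dimensions differ by one, and $v'=v[\mathrm{exit}(l)\leftarrow0]$ satisfies $\mathrm{inv}(l')$.

The initial state is $l^0$ with all clocks at zero. A state is *accessible* if some path leads to it from the initial state, and a path is *accepting* if it ends in a cube of $L^f$. We call $A$ *reachable* if there is an accepting path from the initial state.

In the *tensor product* of HDTA, cubes are tuples of cubes and faces are taken in one coordinate at a time. Invariants are conjoined and exit sets are united. A tuple is initial, or accepting, if all its entries are.

### 2.2 Space-Bounded Machines

A *machine* is a nondeterministic Turing machine with a read-only input $1^n$ and finitely many work tapes over $\{0,1\}$, initially filled with zeros. Its *space* on input $n$ is the largest total number of work cells visited in any computation. Since the alphabet is fixed, constant factors matter.

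For an integer $\kappa\ge0$, let $\mathcal N_\kappa$ be the class of sets $S\subseteq\mathbb N_+$ accepted by a machine in space $\kappa\, n\log n+O(n)$.

## 3. Tensor Powers

**Definition 1.** The *tensor power* $A^{\otimes n}$ is the tensor product of $n$ copies of $A$ with pairwise disjoint clocks. The *spectrum* of $A$ is
$$\mathrm{Spec}(A)=\{n\in\mathbb N_+\mid A^{\otimes n}\text{ is reachable}\}.$$

In a move of $A^{\otimes n}$, exactly one factor changes its cube. But *every* factor resets the exit set of the cube it was in, and all invariants must hold afterwards. From the point of view of one factor, we call the moves of the others *foreign*.

If no cube of $A$ mentions one of its exit clocks in its invariant, then foreign moves are harmless and the spectrum is $\emptyset$ or $\mathbb N_+$. The definition of HDTA makes no such restriction.

**Example 2.** Let $A$ be a single edge from $l^0$ to an accepting vertex with invariant $x\ge1$ and exit set $\{x\}$, without any other conditions. Once a factor has arrived, a foreign move would reset its clock and violate its invariant. Hence $\mathrm{Spec}(A)=\{1\}$.

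We will assemble 1DTA from five *gadgets* over clocks $C=\{x_1,\dots,x_k\}$, where $k\ge2$, $x=x_1$ and $y=x_2$. A gadget is one edge, together with conditions on its source and target.

| gadget | source | edge invariant | edge exit | target |
|---|---|---|---|---|
| $\mathsf{tick}(\phi)$ | | $\phi$ | $\emptyset$ | |
| $\mathsf{reset}(\phi,X)$ | | $\phi$ | $X$ | |
| $\mathsf{lock}(\phi,\psi)$ | inv $\phi$ | $x>0$ | $\{x\}$ | inv $\psi$ |
| $\mathsf{listen}(a)$ | inv $y\le a$, exit $\{x\}$ | $x<8\land a\le y\le a+8$ | $\{x\}$ | inv $y\ge a+8$ |
| $\mathsf{name}$ | exit $\{y\}$ | $2\le x\le3$ | $\{x\}$ | inv $y>0$ |

In a sequence of gadgets, each target is identified with the next source, and their invariants are conjoined. Unspecified invariants are true and unspecified exit sets are empty. We always observe three conventions: in $\mathsf{reset}(\phi,X)$, the constraint $\phi$ forces some clock of $X$ to be positive; the arguments of $\mathsf{lock}$ mention only $y$; and $\mathsf{name}$ is preceded by a $\mathsf{tick}$.

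**Lemma 3.** *Consider a factor which traverses a sequence of gadgets.*

1. *No foreign move is possible while it is in a $\mathsf{reset}$, $\mathsf{lock}$ or $\mathsf{name}$ edge. In particular, traversing $\mathsf{lock}(y\le a,\,y\ge b)$ excludes foreign moves for $a<y<b$. Making either constraint strict also excludes the corresponding endpoint.*
2. *Elsewhere, a foreign move never violates its invariant. It resets $x$ in the source and edge of $\mathsf{listen}$, resets $y$ in the source of $\mathsf{name}$, and otherwise has no effect.*
3. *The edge of $\mathsf{listen}(a)$ is entered at $y=a$ and left at $y=a+8$. It can be traversed iff a foreign move occurs while $a<y<a+8$.*

*Proof.* In the edges of item 1, a foreign move resets a clock which the invariant requires to be positive. A lock does not reset $y$, is entered while $\phi$ holds, and is left when $\psi$ holds. Item 2 is read off the table.

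In item 3, the constraints on $y$ fix the entry and exit times, and $x=0$ on entry. Without a foreign move strictly in between, $x$ would reach $8$. With such a move, $x$ stays below $8$. ∎

**Example 4.** Let $A$ have two branches from $l^0$ to accepting vertices:
$$\mathsf{tick}(y=0);\ \mathsf{listen}(0);\ \mathsf{tick}(y=12)\qquad\text{and}\qquad \mathsf{tick}(y=4);\ \mathsf{listen}(8).$$
A single factor can complete neither. If both branches are taken, each supplies the move for which the other listens. Hence $\mathrm{Spec}(A)=\{2,3,\dots\}$: all higher powers of this unreachable automaton are reachable.

## 4. One Clock

With one clock, Example 2 shows the only nontrivial spectrum.

**Proposition 5.** *The spectra of one-clock HDTA are $\emptyset$, $\{1\}$ and $\mathbb N_+$.*

*Proof.* All three occur. Conversely, take an accepting path of $A^{\otimes n}$ and fix a factor. If $n\ge2$, choose one which does not make the last move. Let $l_0,\dots,l_p$ be the cubes it visits.

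Let $A$ alone follow these cubes. It spends the same time as before in those with empty exit set, spends no time in the others, and stops on entering $l_p$. By induction, each cube is entered with the same clock value as before. So this *solo path* is valid, and $1\in\mathrm{Spec}(A)$.

Now let $n\ge2$. Then $\mathrm{exit}(l_p)$ is empty or $\mathrm{inv}(l_p)$ holds at zero. Indeed, either our factor underwent a foreign move in $l_p$, or there were no moves and $l_p=l^0$.

The solo path consists of instantaneous bursts of moves, separated by positive delays. Let any number of factors follow it, performing each burst one factor after another. A factor which waits during a burst is in a cube with empty exit set, or in $l^0$ at time zero, or has finished in $l_p$. In each case foreign moves are harmless. Hence $\mathrm{Spec}(A)=\mathbb N_+$. ∎

## 5. Regions up to Symmetry

**Proposition 6.** *If $A$ is an HDTA of any dimension with $k\ge1$ clocks, then $\mathrm{Spec}(A)\in\mathcal N_{k-1}$.*

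*Proof.* Let $M$ bound the absolute values of the constants of $A$. Of a state of $A^{\otimes n}$, retain the cubes, the integer parts of the clocks truncated at $M+1$, the weak order of all $kn$ fractional parts, and which of these are zero. As for the regions of Alur and Dill (1994), these data determine the satisfied invariants, the effect of a reset, and the sequence of data met during a delay. It suffices to guess a path through such data, storing only the current ones.

List the clocks by increasing fractional part. In each entry record:

- the index $r$ such that the clock is a copy of $x_r$;
- its truncated integer part, and the cube of its factor;
- whether its fractional part is zero, and whether it equals the preceding one.

This takes $O(n)$ bits. For each $r=2,\dots,k$, also store an array $\pi_r$, saying that the $j$-th entry of index $r$ belongs to the same factor as the $\pi_r(j)$-th entry of index $1$. This takes $(k-1)n\lceil\log n\rceil$ bits. Together, list and arrays determine the data up to a permutation of the factors, which does not affect reachability.

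An entry can be brought to the front of the list in place, using $O(\log n)$ further bits. If it is the $j$-th entry of index $r\ge2$, rotate the first $j$ positions of $\pi_r$. If it is the $j$-th of index $1$, replace, in all arrays, the value $j$ by $1$ and each value $h<j$ by $h+1$.

This is the only reordering we need. For an elementary delay, clear the zero flags if there are any. Otherwise bring the last class of equal fractional parts to the front, flag it as zero, and increment its truncated integer parts.

For a move, mark each entry whose clock lies in the exit set of its recorded cube. Bring the marked entries to the front with value zero, and change the cube in the $k$ entries of the moving factor. In both cases the equality flags are updated along the way. Invariants and acceptance can be checked entry by entry. ∎

## 6. Register Programs

For the converse we pass through an untimed model. It has $m\ge0$ *agents*, each with a finite local state and $k$ real registers, and one further real number $\alpha$, the *probe*.

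**Definition 7.** A *$k$-register program* has a finite set $Q$ of local states with initial element $q^0$, and a finite directed graph whose edges carry instructions. The graph has an initial node $p^0$ and a final node $p^f\ne p^0$ without outgoing edges. A *configuration* of size $m$ is a tuple $(p,\alpha,(q_i,u_i)_{i=1}^m)$ with $p$ a node, $\alpha\in\mathbb R$, $q_i\in Q$ and $u_i\in\mathbb R^k$. A *successor* is obtained by following an edge from $p$ and executing its instruction, which is one of the following. Here $T\subseteq Q$, $1\le r\le k$ and ${\bowtie}\in\{<,\le,\ge,>\}$.

- $\mathsf{all}(T,r,\bowtie)$ requires $u_i(r)\bowtie\alpha$ for all $i$ with $q_i\in T$.
- $\mathsf{some}(T)$ requires $q_i\in T$ for some $i$.
- $\mathsf{step}(\rho)$, for $\rho\subseteq Q\times Q$, replaces each $q_i$ by an independently chosen $\rho$-successor. It blocks if some $q_i$ has none.
- $\mathsf{shift}$ adds an arbitrary number in $[-1,1]$ to $\alpha$.
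- $\mathsf{shift}(T,r)$ adds an independently chosen number in $[-1,1]$ to each $u_i(r)$ with $q_i\in T$.

A configuration is *initial* if $p=p^0$, $\alpha=0$, $q_i=q^0$ and $u_i=(\iota_i,\dots,\iota_i)$, for pairwise distinct *identifiers* $\iota_i\in(0,1]$. The program *accepts* from a configuration if it can get to $p^f$. A configuration is *in range* if the probe and all registers lie in $[-1,2]$. The program is *tame* if all runs from initial configurations stay in range.

We use two macros:
$$\begin{aligned}\mathsf{equal}(T,r)&=\mathsf{all}(T,r,\le);\ \mathsf{all}(T,r,\ge),\\ \mathsf{fetch}(T,r)&=\mathsf{shift};\ \mathsf{some}(T);\ \mathsf{equal}(T,r).\end{aligned}$$
Suppose that the probe and all registers lie in $[0,1]$. Then $\mathsf{fetch}(T,r)$ stays in range. It can be completed iff there are agents in $T$ and they all agree on register $r$, and it leaves their common value in the probe.

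**Lemma 8.** *Let $k\ge1$ and $S\in\mathcal N_{k-1}$. There is a tame $k$-register program which, from any initial configuration of size $m$, accepts iff $m+1\in S$.*

*Proof.* The instruction $\mathsf{step}(\emptyset)$ succeeds only for $m=0$. We put it on an edge from $p^0$ to $p^f$ if $1\in S$. The rest of the program will block for $m=0$.

*A tape.* View the agents, ordered by identifier, as $m$ tape cells. A local state holds a tape symbol, a mark, and one of the tags Left, Head, Right. Register $1$ never changes. The sequence
$$\mathsf{fetch}(\mathrm{Head},1);\ \mathsf{all}(\mathrm{Left},1,<);\ \mathsf{all}(\mathrm{Right},1,>)$$
checks that exactly one cell is tagged Head, that those before it are tagged Left, and that those after it are tagged Right.

At the start, every agent guesses Head or Right, and we run the check. To move right, Head becomes Left, every agent previously tagged Right guesses Head or Right, and we run the check. Moving left is symmetric.

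Reading and writing are $\mathsf{step}$ instructions. The presence of a tag is tested by $\mathsf{some}$, and its absence by a $\mathsf{step}$ which blocks on it, so the ends of the tape can be detected. We can thus run any nondeterministic linear bounded automaton on $m$ cells, with any finite alphabet.

*Pointers.* Each register $r\ge2$ holds an identifier, which we regard as a pointer to a cell. To *load* pointer $r$ of the head cell, execute $\mathsf{fetch}(\mathrm{Head},r)$, let all agents guess their marks afresh, and execute $\mathsf{some}(\mathrm{marked});\ \mathsf{equal}(\mathrm{marked},1)$. Now precisely the cell pointed to is marked. To *store* a pointer to the unique marked cell, execute
$$\mathsf{fetch}(\mathrm{marked},1);\ \mathsf{shift}(\mathrm{Head},r);\ \mathsf{equal}(\mathrm{Head},r).$$
Every shifted value is verified to be an identifier before the next shift, so the program is tame.

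*Memory.* Let $b=\lfloor\log m\rfloor$. A pointer to the cell with $j<2^b$ cells to its left represents the $b$-bit numeral of $j$. By counting, the linear bounded automaton can convert between a marked cell and its numeral. After directing all pointers to the first cell, it can therefore read and write an array of $(k-1)mb$ bits, initially zero.

For $n=m+1$ we have $(k-1)n\log n-(k-1)mb=O(m)$. A constant number of additional tape tracks thus extends the array to the space bound of a machine for $S$. The automaton guesses a division of the array into work tapes and simulates that machine on input $n$, keeping all head positions as numerals of $O(\log m)$ bits. This works for all $m$ above some constant. Smaller $m$ are recognized by counting cells and answered from a table. ∎

## 7. Tensor Powers Execute Register Programs

Fix a $k$-register program $P$ with $k\ge2$, and number its edges $1,\dots,J$. Put
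$$c=20(J+1),\qquad R=c+20.$$
We construct a 1DTA $A_P$ with $k$ clocks. One factor, the *leader*, will hold the probe. The others, the *followers*, will be the agents. An instruction takes one round of length $R$, and a value is stored as the offset at which a clock is reset in each round.

The automaton has an initial vertex $l^0$ and *hubs* $[p]$ and $[p,q]$, for nodes $p$ and $q\in Q$. These vertices have true invariants and empty exit sets. The hubs with $p=p^f$ are accepting. They are joined by the following gadget sequences, which are otherwise disjoint.

**Prologue.** From $l^0$ to $[p^0]$ there is the leader's sequence
$$\mathsf{tick}(y=1);\ \mathsf{lock}(y\le2,\,y\ge3);\ \mathsf{reset}(y=20,\{y\}).$$
From $l^0$ to $[p^0,q^0]$ there is the followers' sequence
$$\mathsf{tick}(y=0);\ \mathsf{listen}(0);\ \mathsf{tick}(y=8);\ \mathsf{name};\ \mathsf{reset}(x=10,C).$$

For the rounds, call $\mathsf{reset}(z=R,\{z\})$ the *exact renewal* of a clock $z$, and $\mathsf{reset}(R-1\le z\le R+1,\{z\})$ its *loose renewal*. Let edge $j$ of $P$ lead from $p$ to $p'$.

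**Leader's round.** There is one sequence for $j$ from $[p]$ to $[p']$. It begins with $\mathsf{tick}(y=14)$. Next come the gadgets $\mathsf{lock}(y\le20h-4,\ y\ge20h+4)$ for all $h\in\{1,\dots,J\}\setminus\{j\}$, in increasing order. If the instruction of $j$ is a test, then one more gadget follows:

| instruction | gadget |
|---|---|
| $\mathsf{all}(T,r,\ge)$ | $\mathsf{lock}(y\le c-4,\ y\ge c)$ |
| $\mathsf{all}(T,r,>)$ | $\mathsf{lock}(y\le c-4,\ y>c)$ |
| $\mathsf{all}(T,r,\le)$ | $\mathsf{lock}(y\le c,\ y\ge c+4)$ |
| $\mathsf{all}(T,r,<)$ | $\mathsf{lock}(y<c,\ y\ge c+4)$ |
| $\mathsf{some}(T)$ | $\mathsf{listen}(c-4)$ |

The sequence ends by renewing $y$, loosely if the instruction is $\mathsf{shift}$ and exactly otherwise.

**Followers' round.** Let $(q,q')\in\rho$ if the instruction is $\mathsf{step}(\rho)$, and let $q'=q$ otherwise. For every ordering of the $k$ clocks there is a sequence for $j$ from $[p,q]$ to $[p',q']$, consisting of:

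1. a *first tick*, $\mathsf{tick}(x_1=20j)$;
2. a *second tick*, $\mathsf{tick}(x_r=c)$, present iff $q\in T$ and the instruction is $\mathsf{all}(T,r,\bowtie)$ or $\mathsf{some}(T)$, where $r=1$ in the latter case;
3. renewals of all clocks in the given order. The renewal of $x_r$ is loose if the instruction is $\mathsf{shift}(T,r)$ and $q\in T$, and exact otherwise.

**Definition 9.** A state of $A_P^{\otimes(m+1)}$ *encodes* the configuration $(p,\alpha,(q_i,u_i)_i)$ if one factor is in $[p]$ with $y=10-\alpha$, and the others can be numbered so that the $i$-th is in $[p,q_i]$ with $x_r=10-u_i(r)$ for all $r$. The leader's other clocks are arbitrary.

Time may pass freely in hubs, so we can extend accepting paths by a final delay whenever convenient.

**Lemma 10.** *Every accepting path from the initial state of $A_P^{\otimes(m+1)}$ is, at time $30$, in a state which encodes an initial configuration. Conversely, every initial configuration of size $m$ is encoded by an accessible state, for any assignment of the roles to the factors.*

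*Proof.* On an accepting path, every factor completes one of the two prologues. There cannot be two leaders. Both would enter their locks by time $2$ and stay until time $3$, so the later entry would contradict Lemma 3(1). If there were no leader, no move would occur strictly between times $0$ and $8$, contradicting Lemma 3(3).

Follower $i$ resets $x$ when it stops listening, at time $8$. Hence it occupies its $\mathsf{name}$ edge within the time interval $[10,11]$. It stays there for a positive time, because $y$ is reset on entry and must be positive on leaving. So it leaves at a time $10+\iota_i$ with $\iota_i\in(0,1]$.

By Lemma 3(1), two followers cannot occupy $\mathsf{name}$ edges together, so the $\iota_i$ are distinct. Follower $i$ resets all its clocks at time $20+\iota_i$, and the leader resets $y$ at time $20$. No gadget of the first round can begin before time $34$. This proves the first claim.

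For the converse, let the leader hold its lock from time $2$ to time $3$. The listening followers detect its moves. Let follower $i$ occupy its $\mathsf{name}$ edge during $[10+\iota_i-\eta,\,10+\iota_i]$, where $\eta>0$ is so small that these intervals are disjoint and lie in $[10,11]$. Traverse each $\mathsf{tick}$ and $\mathsf{reset}$ edge by two consecutive moves. By Lemma 3 this is a valid path. ∎

**Lemma 11.** *Let the state $s$ encode a configuration $\gamma$ which is in range and whose node is not $p^f$.*

1. *Every accepting path from $s$ is, after $R$ time units, in a state which encodes a successor of $\gamma$.*
2. *For every successor $\gamma'$ of $\gamma$ there is a path from $s$ to a state which encodes $\gamma'$, with the factors in the same roles.*

*Proof.* Measure time $t$ so that $s$ occurs at $t=10$, and let $y$ denote the leader's clock. Until the respective renewals, $y=t-\alpha$, and clock $x_r$ of follower $i$ has value $t-u_i(r)$. Put $d_{i,r}=u_i(r)-\alpha\in[-3,3]$. The invariants impose the following timetable.

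- If follower $i$ takes a sequence for edge $h$, its first tick occurs at $y=20h+d_{i,1}$. Its second tick, if any, occurs at $y=c+d_{i,r}$.
- A clock which represents the value $u$ is renewed at $t=R+u+\delta$, where $\delta=0$ for an exact renewal and $|\delta|\le1$ for a loose one. At $t=R+10$ it therefore has value $10-(u+\delta)$.
- All moves of renewals lie in $R-2\le t\le R+3$. They come after all ticks of the round, and after the moment when $y=c+4$. No gadget of the next round can begin before $t=R+12$.

(1) Every factor completes a sequence leaving its hub. Let the leader's belong to edge $j$. If a follower chose $h\ne j$, its first tick would occur at $20h-4<y<20h+4$, which the leader's lock for $h$ forbids. So all factors choose $j$.

Suppose that the instruction is $\mathsf{all}(T,r,\bowtie)$. Every follower with $q_i\in T$ moves at $y=c+d_{i,r}$. The four locks of the table exclude, respectively, $d_{i,r}<0$, $d_{i,r}\le0$, $d_{i,r}>0$ and $d_{i,r}\ge0$. Thus $u_i(r)\bowtie\alpha$.

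Suppose that it is $\mathsf{some}(T)$. By Lemma 3(3), some follower moves while $c-4<y<c+4$. By the timetable this can only be a second tick, so that follower has $q_i\in T$.

The changes of local states and values prescribed by the other instructions are built into the sequences. Hence the state at $t=R+10$ encodes a successor of $\gamma$ along edge $j$.

(2) Let all factors choose the edge $j$ which leads to $\gamma'$, with the local states and shifts of $\gamma'$. Each follower orders its renewals by their times. Every $\mathsf{tick}$ and $\mathsf{reset}$ edge is traversed by two consecutive moves, at the time given by the timetable.

The leader enters and leaves each lock at the constants named in it. For a strict constraint it uses $c-\eta$ or $c+\eta$ instead, where $0<\eta\le1$ and $\eta\le|d_{i,r}|$ for all $i$ with $q_i\in T$. Such an $\eta$ exists because the strict test holds in $\gamma$. Positive time passes between $s$, or the previous lock, and the entry into a lock, so the leader's $x$ is positive on entry.

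First ticks occur at $|y-20j|\le3$, outside all locks. Second ticks avoid the interior of the lock from the table, because the test holds in $\gamma$. A tick at an endpoint of that lock is scheduled before the entry or after the exit. For $\mathsf{some}(T)$, some second tick falls strictly inside the listening interval. By Lemma 3 the path is valid, and at $t=R+10$ it encodes $\gamma'$. ∎

**Proposition 12.** *If $P$ is tame, then $m+1\in\mathrm{Spec}(A_P)$ iff $P$ accepts from some initial configuration of size $m$.*

*Proof.* In either direction, apply Lemma 10 and then Lemma 11 repeatedly. Tameness keeps all configurations in range. An accepting path has finitely many moves, so the run extracted from it arrives at $p^f$. ∎

Combining Proposition 6, Lemma 8 and Proposition 12 gives our main result.

**Theorem 13.** *For $k\ge2$ and $S\subseteq\mathbb N_+$, the following are equivalent:*

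1. *$S$ is the spectrum of an HDTA with $k$ clocks;*
2. *$S$ is the spectrum of a 1DTA with $k$ clocks;*
3. *$S$ is accepted by a machine in space $(k-1)\,n\log n+O(n)$.*

For instance, there is a two-clock 1DTA whose $n$-th power is reachable iff $n$ is prime.

## 8. Lower Bounds for Reachability

We need a space hierarchy which is sensitive to the leading constant. Refined hierarchies of this kind go back to Seiferas (1977). We include a proof of the form we use, by the delayed diagonalization of Žák (1983).

**Lemma 14.** *For every integer $\kappa\ge1$ there is $S\in\mathcal N_\kappa$ such that every machine accepting $S$ uses more than $\kappa\,n\log n$ cells for infinitely many $n$.*

*Proof.* Let $s(n)=\kappa n\lceil\log n\rceil+n$, so that $\kappa n\log n\le s(n-1)$ for large $n$. Enumerate the machines as $M_1,M_2,\dots$, each occurring infinitely often, with the code of $M_i$ read off the binary numeral of $i$. Let $\beta(i,a)$ say that $M_i$ has an accepting computation on input $a$ within $s(a-1)$ cells. Fix a deterministic algorithm $E$ which decides $\beta$.

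Put $a_1=2$, let $b_i$ be $a_i$ plus the running time of $E$ on $(i,a_i)$, and put $a_{i+1}=b_i+1$. Define $S$ by $1\notin S$ and
$$n\in S\iff\begin{cases}\beta(i,n+1)&\text{if }a_i\le n<b_i,\\ \neg\beta(i,a_i)&\text{if }n=b_i.\end{cases}$$

On input $n\ge2$, run $E$ on $(1,a_1),(2,a_2),\dots$ for at most $n$ steps in total. In space $O(n)$, this finds the relevant $i\le n$, tells whether $n=b_i$, and if so yields $\beta(i,a_i)$. If $n<b_i$, simulate $M_i$ on $n+1$, laying out its tapes side by side in $s(n)$ cells with guessed lengths. Its code and head positions take $O(\log^2n)$ bits. Hence $S\in\mathcal N_\kappa$.

Suppose that $M$ accepts $S$ within $\kappa n\log n$ cells for all large $n$, and choose a large $i$ with $M_i=M$. Then $\beta(i,n)$ is equivalent to $n\in S$ for all $n\ge a_i$. Therefore
$$a_i\in S\iff a_i+1\in S\iff\dots\iff b_i\in S\iff a_i\notin S,$$
a contradiction. ∎

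**Corollary 15.** *For every $k\ge2$ there is a fixed 1DTA $A$ with $k$ clocks such that every machine accepting $\mathrm{Spec}(A)$ uses more than $(k-1)\,n\log n$ cells for infinitely many $n$. No HDTA with fewer clocks, of any dimension, has the same spectrum.*

*Proof.* Apply Theorem 13 to the set of Lemma 14 with $\kappa=k-1$. The second claim follows from Proposition 6. ∎

Thus the algorithm of Proposition 6 is optimal up to $O(n)$ bits, even among nondeterministic algorithms designed for this one automaton.

**Corollary 16.** *For two-clock 1DTA, it is undecidable whether some tensor power is reachable, and whether all are. For one-clock HDTA both questions are decidable.*

*Proof.* For a deterministic Turing machine $H$, let $S_H$ be the set of $n$ such that $H$ halts on empty input within $n$ steps. This set and its complement are accepted in linear space, with a constant computable from $H$. Given a machine and its space bound, the constructions of Lemma 8 and Sect. 7 are effective. We thus obtain two-clock 1DTA with spectra $S_H$ and $\mathbb N_+\setminus S_H$. The first is nonempty iff $H$ halts, and the second is $\mathbb N_+$ iff it does not.

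With one clock, Proposition 5 reduces the two questions to reachability of $A$ and of $A^{\otimes2}$. ∎

## 9. A Lower Bound for Zones

Zone algorithms can save space by merging zones which arise from different orders of events. Ben Salah et al. (2006) show that for interleavings of independent transitions of timed automata the union is convex, and Fahrenberg (2018) merges zones in his example of a zone graph. We bound what any such merging can achieve.

**Definition 17.** A *convex certificate* for an HDTA is a finite family of pairs $(l,Z)$, where $Z$ is a convex set of valuations satisfying $\mathrm{inv}(l)$. The family must cover all accessible states, and must not cover any state from which there is an accepting path.

Any family of zones whose union contains the initial state, is closed under transitions and avoids $L^f$ is a convex certificate, however its zones were normalized or merged. If $A$ has $k$ clocks and $A^{\otimes n}$ is unreachable, then the regions containing accessible states form a certificate. By the region count of Alur and Dill (1994), it has at most $(kn)!\,2^{O(n)}$ members.

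For comparison, take the ordinary interleaving product of $n$ unsynchronized copies of an unreachable timed automaton. There, a constant number of zones per location suffices, since only the first copy needs to be constrained.

**Theorem 18.** *For every $k\ge2$ there is a 1DTA $A$ with $k$ clocks and empty spectrum such that, for all $n\ge2$, every convex certificate for $A^{\otimes n}$ has at least $(k(n-1))!$ members at one single $0$-cube.*

*Proof.* We use the convexity argument for element distinctness of Dobkin and Lipton (1979). Consider a program $P$ whose agents carry two marks and a set $D\subseteq\{1,\dots,k\}$. In $q^0$ there are no marks and $D=\emptyset$. The program has three stages.

*Choosing values.* Execute $\mathsf{some}(Q)$, and then $\mathsf{shift}(Q,r)$ for $r=2,\dots,k$. Execute $\mathsf{all}(Q,r,\ge)$ for all $r$, then $\mathsf{shift}$, and then $\mathsf{all}(Q,r,\le)$ for all $r$. Afterwards the probe and all registers lie in $[0,1]$. Registers $2,\dots,k$ can have received any values in $[0,1]$.

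*Checking distinctness.* Repeat the following any number of times.

1. Choose $r$, and let the agents guess their first marks afresh, allowing a mark only if $r\notin D$.
2. Execute $\mathsf{fetch}(\text{first mark},1)$, which ensures that exactly one agent is marked, and then $\mathsf{fetch}(\text{first mark},r)$.
3. Let the marked agent add $r$ to its set $D$.
4. For every $r'$, execute $\mathsf{all}(T_{r'},r',>)$, where $T_{r'}$ consists of the local states with $r'\notin D$.

Leave the loop, to a node $p^*$, by a $\mathsf{step}$ which sends local states with $D=\{1,\dots,k\}$ to $q^0$ and blocks on all others. Each iteration visits a register whose value is strictly below all unvisited ones. So $p^*$ can be reached iff all $km$ register values are distinct.

*Looking for a tie.* At $p^*$, choose $r$ and $r'$. Let the agents guess both marks, where no agent may take both if $r=r'$. Execute
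$$\mathsf{fetch}(\text{first mark},r);\ \mathsf{some}(\text{second mark});\ \mathsf{equal}(\text{second mark},r'),$$
ending in $p^f$. Call a configuration *clean* if its node is $p^*$, all agents are in $q^0$, and the probe and all registers lie in $[0,1]$. From a clean configuration this stage stays in range, and it accepts iff two of the $km$ registers are equal.

The program is tame and accepts from no initial configuration. By Proposition 12, $A=A_P$ has empty spectrum.

Let $m=n-1$. Each of the $(km)!$ strict orderings of the registers occurs in a clean configuration obtained from an initial one. By Lemmas 10 and 11(2), these configurations are encoded by accessible states, in which the first factor is the leader and factor $i+1$ is agent $i$. All these states lie in the same $0$-cube.

Suppose that one convex set of a certificate contains the valuations of two of them. Some two registers are ordered oppositely in the two configurations, so they are equal at some point of the segment between the valuations. The encoding is affine, so this point encodes a clean configuration with a tie. By Lemma 11(2), which does not require distinct identifiers, there is an accepting path from it. This contradicts Definition 17. ∎

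The bound matches the number of regions up to a factor $2^{O(n)}$. If the certificate is stored only up to permutations of the factors, at least $(k(n-1))!/n!$ members remain. For every $k\ge2$ this is still superpolynomial in the number $|L|^n$ of cubes of $A^{\otimes n}$.

## 10. Networks of Timed Automata

One might redefine the tensor product so that foreign moves reset nothing. We show that the same space bound returns under ordinary synchronization, where no such resets occur.

Let $B$ and $A$ be ordinary timed automata, with guards and resets on instantaneous transitions. The *handshake network* $B\parallel A^n$ consists of the controller $B$ and $n$ copies of $A$, all with disjoint clocks. An internal transition is taken by one component alone. A labeled transition is taken jointly by $B$ and exactly one copy of $A$, with equal labels. The network is *reachable* if it can bring all components into accepting locations together.

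**Theorem 19.** *Let $k\ge1$. The sets $\{n\in\mathbb N_+\mid B\parallel A^n\text{ is reachable}\}$, where $A$ has $k$ clocks and $B$ is arbitrary, are exactly the members of $\mathcal N_{k-1}$. Controllers with two clocks suffice.*

*Proof.* For the upper bound, use the representation of Proposition 6, adding the location of $B$ and a constant number of list entries for its clocks. Guards are checked on the entries, and only the clocks named by a transition are reset.

Conversely, let $S\in\mathcal N_{k-1}$. Apply Lemma 8 to $\{n+1\mid n\in S\}$. This gives a tame program $P$ which accepts from initial configurations of size $n$ iff $n\in S$.

Let $A$ consist of the followers' rounds of Sect. 7, which make sense also for $k=1$. Each $\mathsf{tick}(\phi)$ becomes a transition labeled *tick* with guard $\phi$. Each $\mathsf{reset}(\phi,X)$ becomes an internal transition with guard $\phi$ which resets $X$. The prologue is one transition into $[p^0,q^0]$, labeled *name*, which has guard $x_1\le1$ and resets all clocks.

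Let $B$ have clocks $x,y$, start in $[p^0]$, and consist of the leader's rounds, translated as follows.

- Its $\mathsf{tick}$ and $\mathsf{reset}$ gadgets become internal transitions.
- Each $\mathsf{lock}(\phi,\psi)$ becomes two internal transitions, guarded by $\phi$ and $\psi$, through a new *closed* location.
- Each $\mathsf{listen}(a)$ becomes a *tick* transition with guard $a<y<a+8$.
- Every location which is not closed receives an unguarded *tick* loop.
- The location $[p^0]$ receives a *name* loop which has guard $x>0$ and resets $x$.

On an accepting path, the *name* handshakes occur at distinct times in $(0,1]$, and any such times are possible. So Lemma 10 holds with time $10$ in place of $30$.

A closed location forbids ticks exactly where the lock did, and the transition replacing $\mathsf{listen}(a)$ requires a tick with $a<y<a+8$. The controller permits all other ticks, and the timetable is unchanged. Hence the proof of Lemma 11 applies, and $B\parallel A^n$ is reachable iff $n\in S$. ∎

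By Lemma 14, the space lower bound of Corollary 15 also holds for a fixed handshake network, for every $k\ge2$.

## 11. Conclusion

With the tensor product as originally defined, the powers of a single 1DTA with $k\ge2$ clocks can use all but $O(n)$ of the bits needed to store a region up to symmetry. Higher dimension in the factors adds no spectra, whereas every further clock does. In the worst case, convex abstractions improve on the number of regions by no more than a factor $2^{O(n)}$.

A general saving from tensor products therefore needs a hypothesis on the factors, for example that no cube tests a clock which it resets. Theorem 19 shows that removing this interference is not enough once handshakes are allowed. We leave open which spectra arise when one move may start or terminate several events.

## References

Abdulla, P.A., Deneux, J., and Mahata, P. (2004). Multi-clock timed networks. In *LICS*.

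Abdulla, P.A. and Jonsson, B. (2003). Model checking of systems with many identical timed processes. *Theor. Comput. Sci.*, 290(1).

Alur, R. and Dill, D.L. (1994). A theory of timed automata. *Theor. Comput. Sci.*, 126(2), 183–235.

Amrane, A., Bazille, H., Clement, E., Fahrenberg, U., and Schlehuber-Caissier, P. (2024). Higher-dimensional timed automata for real-time concurrency. arXiv:2401.17444.

André, É., Jacobs, S., Karra, S.L., and Sankur, O. (2025). Parameterized verification of timed networks with clock invariants. In *FSTTCS*. arXiv:2408.05190.

Ben Salah, R., Bozga, M., and Maler, O. (2006). On interleaving in timed automata. In *CONCUR*.

Dobkin, D.P. and Lipton, R.J. (1979). On the complexity of computations under varying sets of primitives. *J. Comput. Syst. Sci.*, 18(1).

Fahrenberg, U. (2018). Higher-dimensional timed automata. arXiv:1802.07038.

Fahrenberg, U. (2022). Higher-dimensional timed and hybrid automata. *Leibniz Trans. Embed. Syst.*, 8(2), 03:1–03:16.

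Guerraoui, R. and Ruppert, E. (2007). Even small birds are unique: Population protocols with identifiers. Technical Report CSE-2007-04, York University.

Seiferas, J.I. (1977). Relating refined space complexity classes. *J. Comput. Syst. Sci.*, 14(1).

Žák, S. (1983). A Turing machine time hierarchy. *Theor. Comput. Sci.*, 26(3).
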